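# Beyond the Markov Boundary: The Smallest Search Space for s-Admissible Backdoor Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial from one population can be pooled with observational records from another once an s-admissible backdoor set (sABS) has been found. Lelova, Cooper and Triantafillou showed that, when the causal graph is unknown, it suffices to search the subsets of the outcome's Markov boundary. We determine the smallest search space that the conditional independences of the target population permit, for every graph and with arbitrary hidden confounding. A vertex-deletion rule produces a list of subsets of the Markov boundary that contains an sABS whenever there is one. No shorter list does so, and no adaptive search can decide existence with fewer tests. A second list, also of minimum length, always contains a most predictive sABS. Both lists can be generated with polynomial delay, and both can be exponentially smaller than earlier search spaces. Scoring them gives a search that is consistent at any ratio of the two sample sizes.

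## 1 Introduction

Randomized trials are often small, and they are seldom run on the population for which a decision has to be made. Records from that population are usually plentiful, but treatment in them may be confounded. The two kinds of data can be pooled after conditioning on covariates that remove both the confounding and the difference between the populations. Such a set is an sABS. *We determine exactly which covariate sets have to be tested against the trial in order to find one.*

We study the setting of Lelova, Cooper and Triantafillou (2025). A treatment $X$, an outcome $Y$ and pre-treatment covariates $\mathbf O$ are measured in a source trial and in an observational sample from the target. Neither the causal graph nor the location of the differences between the domains is known. Their Theorem 3 confines the search to subsets of the Markov boundary of $Y$, which can be learned from the target alone. A boundary with $k$ covariates still leaves $2^k$ candidates, and their algorithm explores these greedily.

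Our contributions are the following:

- We replace the subsets of the Markov boundary by an explicit subfamily $\mathcal L_1$ and prove that it has minimum size for every independence model. Its size is also the exact number of tests needed to decide whether an sABS exists (Theorem 3).
- We give a second family $\mathcal L_2$, of minimum size among those that always contain a most predictive sABS (Theorem 4).
- We characterize the sets that are ancestral in some graph consistent with the target's independences (Theorem 2). This yields both lower bounds, and an algorithm that lists both families with polynomial delay.
- We prove consistency of the whole search, with no relation between the two sample sizes (Theorem 5).

Section 2 fixes notation and Section 3 gives examples. Section 4 presents the method and its guarantees, and Section 5 compares them with earlier work. The proofs are in the Supplementary Materials.

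## 2 Preliminaries

Let $\mathbf V=\mathbf O\cup\{X,Y\}$ and $n=|\mathbf V|$. The two domains share a causal graph $\mathcal G$. It is an acyclic directed mixed graph (ADMG) on $\mathbf V$, in which bidirected edges stand for hidden common causes. Separation means m-separation, and two graphs are *equivalent* if they have the same separations.

Every vertex is its own ancestor. A set is *ancestral* if it contains the ancestors of its members. The subgraph induced on $\mathbf A$ is $\mathcal G[\mathbf A]$. The *district* of a vertex is its connected component under bidirected edges. A path $(a,b,c)$ is *unshielded* if $a$ and $c$ are not adjacent.

**Assumption 1.** $X\to Y$ is an edge, and no other directed edge leaves $X$ or $Y$.

The second clause says that the covariates are pre-treatment. The first is a convention. Inserting $X\to Y$ changes neither the sABSs nor the covariates in the Markov boundary of $Y$, and our construction uses only independences that this edge does not affect.

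**Selection diagrams.** A selection diagram $\mathcal D$ over $\mathcal G$ adds a root $S_V\to V$ for each variable $V$ whose mechanism may differ between the domains (Pearl and Bareinboim, 2011). We call these variables *shifted* and write $\mathbf S$ for the added roots. The graph $\mathcal D_{\underline X}$ omits the directed edges out of $X$, and $\mathcal D_{\overline X}$ omits the edges with an arrowhead at $X$.

**Definition 1** (Lelova et al., 2025). A set $\mathbf Z\subseteq\mathbf O$ is an *sABS* if it separates $Y$ from $X$ in $\mathcal D_{\underline X}$ and separates $Y$ from $\mathbf S$ in $\mathcal D_{\overline X}$.

With $\mathbf s$ denoting the source and $\mathbf s^*$ the target, an sABS satisfies
$$P(Y\mid do(X),\mathbf Z,\mathbf s)=P(Y\mid X,\mathbf Z,\mathbf s^*),\tag{1}$$
and both sides equal $P(Y\mid do(X),\mathbf Z,\mathbf s^*)$.

**Markov boundaries.** For $\mathbf Z\subseteq\mathbf O$, let $\mathrm{mb}(\mathbf Z)$ be the set of $W\in\mathbf Z$ that are not separated from $Y$ by $\{X\}\cup\mathbf Z\setminus\{W\}$ in $\mathcal G$. The covariates in the Markov boundary of $Y$ are $\mathrm{mb}(\mathbf O)$. The result that we improve is the following.

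**Theorem 1** (Lelova et al., 2025, Theorem 3). *If $\mathcal D$ has an sABS, then it has one contained in $\mathrm{mb}(\mathbf O)$.*

**Ancestral graphs.** A *maximal ancestral graph* (MAG) is an ADMG in which no bidirected edge joins a vertex to one of its ancestors, and every nonadjacent pair is separated by some set. Every ADMG is equivalent to a MAG with the same ancestor relations.

An edge mark is *invariant* if all equivalent MAGs share it. The *partial ancestral graph* (PAG) displays the invariant marks and replaces the others by circles. Its edges are →, ↔, ∘→ and ∘–∘. An asterisk stands for an arbitrary mark.

**Definition 2.** An ADMG on $\mathbf V$ is *compatible* if it satisfies Assumption 1 and is equivalent to $\mathcal G$. A *compatible diagram* is any selection diagram over a compatible graph.

A search space computed from the target's independences, such as the one in Theorem 1, has to work for every compatible diagram.

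## 3 Motivating Examples

Each example includes the edge $X\to Y$. The list $\mathcal L_1$ is for finding an sABS and $\mathcal L_2$ is for finding a most predictive one. Both are defined in Section 4.1.

**Example 1.** Let $W_1\to W_2\to\dots\to W_k$, and let every $W_i$ be a parent of both $X$ and $Y$. If all covariates are shifted, all of them are needed. No result that only discards variables can therefore leave fewer than $2^k$ candidates. Our lists contain only intervals $\{W_i,\dots,W_j\}$ and the empty set. For $k=30$, this leaves at most 466 candidates in place of more than $10^9$.

**Example 2.** Let $W\leftrightarrow Y$ and $W_i\to W$ for $i=1,\dots,k$. All $k+1$ covariates are in the Markov boundary. Here $\mathcal L_1=\{\emptyset\}$, so one test decides existence. The list $\mathcal L_2$ consists of $\emptyset$ and the $2^k$ sets containing $W$. The two tasks can thus have very different costs.

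**Example 3.** Let $X\leftarrow W_i\to Y$ for $i=1,\dots,k$. Replacing any of these forks by $X\leftrightarrow W_i\leftrightarrow Y$ preserves all separations. If every covariate is shifted, the only sABS is the set of covariates whose forks were kept. For this graph all $2^k$ candidates are needed.

**Example 4.** Let $W\to C\to X$, $W\to X$ and $W\to Y$. The PAG has only circles, yet $\mathcal L_1=\{\{W\}\}$. In a compatible MAG, $W\leftrightarrow Y$ would force $W\to C$ and $W\leftrightarrow X$, and then no set would separate $C$ from $Y$. The pre-treatment assumption therefore carries information that the ordinary PAG misses.

## 4 Method

If an sABS exists, the Markov boundary of $Y$ within a suitable ancestral set is also an sABS. The main task is to determine which sets can be ancestral.

### 4.1 Constructing the candidates

Let $\mathcal M$ be the MAG of $\mathcal G$. To encode the pre-treatment assumption, add an auxiliary vertex $R$ with edges $R\to X$ and $R\to Y$. Call the result $\mathcal M^+$, and let $\mathcal P$ be its PAG.

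No data on $R$ are needed. Take the adjacencies and separating sets found in the target, add $R$ to each separating set, and record that $\emptyset$ separates $R$ from every covariate. The orientation rules of Zhang (2008) then return $\mathcal P$ (Lemma 4).

**Definition 3.** A vertex $b\in\mathbf A$ is *removable from* $\mathbf A$ if

- (a) $\mathcal P$ has no edge $b\to c$ with $c\in\mathbf A$, and
- (b) there is no unshielded noncollider $(a,b,c)$ with $a,c\in\mathbf A$.

A set is *reachable* if it can be obtained from $\mathbf V$ by deleting removable covariates one at a time.

Every reachable set contains $X$ and $Y$. The graph $\mathcal P$ is not updated between deletions.

We also fix a reference graph $\mathcal H$. Starting from $\mathbf V$, delete $Y$, then $X$, and then removable covariates until none remain. Order the vertices with $R$ first and the others in reverse order of deletion. Direct each ∘–∘ edge of $\mathcal P$ along this order, turn each ∘→ into →, and drop $R$. The result is $\mathcal H$.

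**Theorem 2.** *A set $\mathbf A$ with $\{X,Y\}\subseteq\mathbf A\subseteq\mathbf V$ is ancestral in some compatible graph if and only if it is reachable. In that case it is ancestral in a compatible MAG $\mathcal M_{\mathbf A}$ with $\mathcal M_{\mathbf A}[\mathbf A]=\mathcal H[\mathbf A]$.*

*Every $\mathbf J\subseteq\mathbf V$ has a smallest reachable superset, $\mathrm{hull}(\mathbf J)$. It is found by deleting removable covariates outside $\mathbf J$, in any order, for as long as possible.*

For a graph $\mathcal K$ and a set $\mathbf A\ni Y$, let $T_{\mathcal K}(\mathbf A)$ be the district of $Y$ in $\mathcal K[\mathbf A]$. Let $B_{\mathcal K}(\mathbf A)$ be the set of covariates in $\mathbf A$ that lie in this district or have a child in it. Let $\mathbf U$ be the set of covariates $W$ with $W$ → $Y$ or $W$ ∘→ $Y$ in $\mathcal P$. Our lists are
$$\mathcal L_1=\{\mathbf A\cap\mathbf U:\ \mathbf A\text{ reachable}\},$$
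$$\mathcal L_2=\{B_{\mathcal H}(\mathbf A):\ \mathbf A\text{ reachable},\ X\notin T_{\mathcal H}(\mathbf A)\}.$$

### 4.2 Finding an sABS

Our main result strengthens Theorem 1 and shows that no further reduction is possible from the same information.

**Theorem 3.** *Every member of $\mathcal L_1$ is a subset of $\mathrm{mb}(\mathbf O)$, and the following hold.*

1. *If a compatible diagram has an sABS, then it has one in $\mathcal L_1$. This member can be chosen to depend only on the causal graph, and not on which variables are shifted.*
2. *For each $\mathbf Z\in\mathcal L_1$ there is a compatible diagram in which $\mathbf Z$ is an sABS and every sABS $\mathbf Z'$ satisfies $\mathbf Z'\cap\mathbf U=\mathbf Z$.*
3. *A family that contains an sABS of every compatible diagram having one has at least $|\mathcal L_1|$ members. A set of covariates can replace $\mathrm{mb}(\mathbf O)$ in Theorem 1, for all compatible diagrams, if and only if it contains $\mathbf U$.*
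4. *Consider a possibly randomized procedure that knows the separations of $\mathcal G$ and adaptively asks whether sets of its choice are sABSs. Suppose it decides whether an sABS exists with error probability at most $\alpha$ on every compatible diagram. Then, on every compatible diagram without an sABS, it asks at least $(1-2\alpha)|\mathcal L_1|$ questions in expectation.*

By parts 1 and 4, the optimal worst-case number of tests for an error-free procedure is exactly $|\mathcal L_1|$.

One usually wants an sABS that also predicts well. For discrete variables, let $Q$ be the distribution in either domain when $X$ is randomized. Call an sABS *optimal for $Q$* if it minimizes the conditional entropy $H_Q(Y\mid X,\mathbf Z)$ among all sABSs.

**Theorem 4.** *Every member of $\mathcal L_2$ is a subset of $\mathrm{mb}(\mathbf O)$, and the following hold.*

1. *Let $\mathbf Z$ be an sABS of a diagram over a compatible graph $\mathcal K$. There is an sABS $\mathbf Z^*\in\mathcal L_2$ such that $\mathbf Z^*\cup\{X\}$ separates $Y$ from $\mathbf Z\setminus\mathbf Z^*$ in $\mathcal K_{\overline X}$. In particular, $\mathcal L_2$ contains an optimal sABS whenever an sABS exists.*
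2. *For each $\mathbf Z\in\mathcal L_2$ there is a diagram over a compatible graph $\mathcal K$ with the following property. For every $Q$ faithful to $\mathcal K_{\overline X}$, the set $\mathbf Z$ is an optimal sABS, and every optimal sABS $\mathbf Z'$ satisfies $\mathrm{mb}(\mathbf Z')=\mathbf Z$.*
3. *A family that contains an optimal sABS, for every compatible diagram having an sABS and every $Q$, has at least $|\mathcal L_2|$ members.*

The separation in part 1 does not require discrete variables. It makes $\mathbf Z^*$ at least as predictive as $\mathbf Z$ under any loss, in both domains.

### 4.3 Listing and scoring the candidates

Algorithm 1 generates either list, with the following choices.

| | $\mathcal L_1$ | $\mathcal L_2$ |
|---|---|---|
| $\mathrm{Out}(\mathbf A)$ | $\mathbf A\cap\mathbf U$ | $B_{\mathcal H}(\mathbf A)$ |
| $\mathrm{Next}(\mathbf A)$ | $\mathbf U\setminus\mathbf A$ | covariates outside $\mathbf A$ with an edge of $\mathcal H$ that has an arrowhead at a vertex of $T_{\mathcal H}(\mathbf A)$ |
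| $\mathbf A$ is *allowed* | always | if $X\notin T_{\mathcal H}(\mathbf A)$ |

**Algorithm 1:** $\mathrm{List}(\mathbf A,\mathbf N)$, first called with $(\mathrm{hull}(\emptyset),\emptyset)$.

1. If $\mathrm{Next}(\mathbf A)\subseteq\mathbf N$, output $\mathrm{Out}(\mathbf A)$ and return.
2. Choose $W\in\mathrm{Next}(\mathbf A)\setminus\mathbf N$ and call $\mathrm{List}(\mathbf A,\mathbf N\cup\{W\})$.
3. Set $\mathbf A'=\mathrm{hull}(\mathbf A\cup\{W\})$.
4. If $\mathbf A'$ is allowed and disjoint from $\mathbf N$, call $\mathrm{List}(\mathbf A',\mathbf N)$.

**Proposition 1.** *Given $\mathcal P$, Algorithm 1 outputs each member of the chosen list exactly once, with delay $O(n^4)$.*

We score the candidates as Lelova et al. do. Let $D_o^*$ and $D_e$ be independent i.i.d. samples from the target and the trial, of sizes $N_o$ and $N_e$. Let $m_{\mathbf Z}(D)$ be the marginal likelihood of the outcomes in $D$ given $(X,\mathbf Z)$, under fixed independent Dirichlet priors. The hypothesis $h_{\mathbf Z}$ that $\mathbf Z$ is an sABS has prior probability $1/2$, and
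$$P(D_e\mid D_o^*,h_{\mathbf Z})=\frac{m_{\mathbf Z}(D_o^*\cup D_e)}{m_{\mathbf Z}(D_o^*)},\qquad P(D_e\mid D_o^*,\neg h_{\mathbf Z})=m_{\mathbf Z}(D_e).$$

**Algorithm 2:** Search with a threshold $t\in(0,1)$.

1. Estimate $\mathcal P$ from $D_o^*$ and generate $\mathcal L_2$.
2. Keep the candidates with $P(h_{\mathbf Z}\mid D_e,D_o^*)>t$.
3. If none is kept, report that there is no sABS. Otherwise return the kept candidate with the largest $P(D_e\mid D_o^*,h_{\mathbf Z})$.

**Assumption 2.** All variables are discrete with finitely many values, and $Y$ has at least two. Both sampled distributions are strictly positive. Equation (1) holds only for sABSs. The estimate of $\mathcal P$ is correct with probability tending to one.

Lelova et al. derive the condition on (1) from their sABS-faithfulness assumption. The last condition holds when the target is faithful to its graph and the independence tests are consistent.

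**Theorem 5.** *Under Assumptions 1 and 2, let $\min(N_o,N_e)\to\infty$. Then $P(h_{\mathbf Z}\mid D_e,D_o^*)$ converges in probability to 1 for each sABS and to 0 for each other set. With probability tending to one, Algorithm 2 returns an sABS that is optimal for the trial distribution, or correctly reports that there is no sABS.*

Theorem 4 of Lelova et al. is the first conclusion for $N_o=N_e$. The second conclusion does not hold for their greedy search, which maximizes the score before testing. For example, take $S_W\to W\leftrightarrow Y\leftarrow X$, with $X$ a fair coin in both domains and $N_o=N_e$. With no shift, the limiting log score per observation is strictly larger for $\{W\}$ than for $\emptyset$. By continuity this persists for a small shift. The greedy search then selects $\{W\}$ and rejects it, although $\emptyset$ is an sABS.

## 5 Related Work

We know of no earlier search space for sABSs that comes with a matching lower bound. Our arguments draw on several lines of work.

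**Local search for adjustment sets.** Theorem 1 is the closest result. For ordinary adjustment, Li et al. (2024) restrict the search to the Markov blanket of $Y$, and Liu et al. (2026) to that of $X$. Cheng et al. (2020) restrict it to the neighbours of $X$ and $Y$. Each of these regions has $2^k$ covariate subsets in Example 1. The use of the parents of $Y$ in a MAG appears in the proof of Cheng et al., and related canonical sets appear in Maathuis and Colombo (2015). Part 1 of Theorem 3 adapts that idea. What we add is the exact family of candidates, its minimality and its enumeration.

**Transportability and invariant prediction.** Teh (2026) decides transportability over an equivalence class when the shifts are known and there is no hidden confounding. That work restricts its invariance tests to possible parent sets, following Maathuis et al. (2009). Most predictive valid sets for a given graph are studied as causal Markov boundaries (Triantafillou et al., 2021) and as stable blankets (Xiang, 2026; Kühne et al., 2026). Theorem 4 determines the candidates needed when both the graph and the shifts are unknown.

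**Equivalence classes with hidden variables.** Theorem 2 builds on Zhang (2008) and Zhang and Spirtes (2005). Our deletion rule is an analogue for PAGs of the sink elimination of Dor and Tarsi (1992). Akbari et al. (2021) use a different notion of removability for structure learning. Wang et al. (2022, 2023) characterize the valid orientations around a vertex and the possible adjustment sets for the treatment. Complete orientation under general background knowledge is NP-hard (arXiv:2612.24476), whereas Theorem 2 decides greedily whether a set can be ancestral.

**Enumeration and test complexity.** The branching scheme in Algorithm 1 is standard. For a known graph, polynomial-delay algorithms list separators (van der Zander et al., 2019) and local Markov statements (Jeong et al., 2024). Theorem 2 lets us branch over an entire equivalence class. Franquesa Monés et al. (2026) bound the number of independence tests needed to learn an equivalence class of DAGs. We count the comparisons with the trial that remain once the target's independences are known.

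## 6 Conclusions

The independences of the target determine a minimum list of candidates for finding an sABS, and another for finding a most predictive one. Both come from one deletion rule and can be generated with polynomial delay.

Our counts do not include the cost of learning $\mathcal P$. That step uses only observational data, but it is more demanding than learning a Markov boundary. The lower bounds concern searches whose structural input is the target's independence model. Independences within the trial, or prior knowledge of the shifts, may allow further pruning. We leave this question open, along with the finite-sample behaviour of the search.

## References

- S. Akbari, E. Mokhtarian, A. Ghassami and N. Kiyavash (2021). Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*.
- D. Cheng, J. Li, L. Liu, J. Liu, K. Yu and T. D. Le (2020). Causal query in observational data with hidden variables. arXiv:2001.10269.
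- *Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables* (2026). arXiv:2612.24476.
- D. Dor and M. Tarsi (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical report, UCLA.
- M. Franquesa Monés, J. Zhang and C. Uhler (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- H. Jeong, A. Ejaz, J. Tian and E. Bareinboim (2024). Testing causal models with hidden variables in polynomial delay via conditional independencies. arXiv:2409.14593.
- L. Kühne, F. Schur and J. Peters (2026). Prediction-intervention games and invariant sets. arXiv:2605.16828.
- K. Lelova, G. F. Cooper and S. Triantafillou (2025). Transportability without graphs: A Bayesian approach to identifying s-admissible backdoor sets. arXiv:2505.12801.
- Z. Li, X. Guo, F. Xie, Y. Zeng, H. Zhang and Z. Geng (2024). Local learning for covariate selection in nonparametric causal effect estimation with latent variables. arXiv:2411.16315.
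- Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang and K. Zhang (2026). Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548.
- M. H. Maathuis and D. Colombo (2015). A generalized back-door criterion. *Annals of Statistics* 43.
- M. H. Maathuis, M. Kalisch and P. Bühlmann (2009). Estimating high-dimensional intervention effects from observational data. *Annals of Statistics* 37.
- C. Meek (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- J. Pearl and E. Bareinboim (2011). Transportability of causal and statistical relations: A formal approach. *AAAI*.
- T. Richardson (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30.
- T. Richardson and P. Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- P. Spirtes and T. Richardson (1997). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*.
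- K. Z. Teh (2026). Transporting causal effects across domains under Markov equivalence. arXiv:2612.07880.
- S. Triantafillou, F. Jabbari and G. F. Cooper (2021). Causal and interventional Markov boundaries. *UAI*.
- B. van der Zander, M. Liśkiewicz and J. Textor (2019). Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence* 270.
- T.-Z. Wang, T. Qin and Z.-H. Zhou (2022). Sound and complete causal identification with latent variables given local background knowledge. *NeurIPS*.
- T.-Z. Wang, T. Qin and Z.-H. Zhou (2023). Estimating possible causal effects with latent variables via adjustment. *ICML*.
- H. Xiang (2026). Stable blanket with hidden variables and cycles. arXiv:2605.01856.
- J. Zhang (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
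- J. Zhang and P. Spirtes (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.

---

# Supplementary Materials

## S1 Results used from the literature

A *collider path* is a path whose interior vertices are all colliders. It is *inducing* if each interior vertex is also an ancestor of an endpoint. A path $(x,q_1,\dots,q_p,b,c)$ with $p\ge1$ is *discriminating for $b$* if $x$ and $c$ are nonadjacent and every $q_i$ is both a collider on the path and a parent of $c$.

We use two standard properties of m-separation. It satisfies weak union. Also, two vertices are connected given $\mathbf Z$ exactly when they are joined by an *open walk*, meaning a walk whose colliders are in $\mathbf Z$ and whose noncolliders are not.

**F1** (Richardson, 2003). Let $\mathbf A$ be ancestral in an ADMG, let $Y\in\mathbf A$ have no children, and let $T$ be its district within $\mathbf A$. Then $(T\cup\mathrm{Pa}(T))\setminus\{Y\}$ separates $Y$ from the rest of $\mathbf A$.

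**F2** (Richardson and Spirtes, 2002). The MAG of an ADMG joins two vertices exactly when the ADMG has an inducing path between them. It has the same separations and ancestor relations as the ADMG. An ADMG with no bidirected edge between a vertex and its ancestor is a MAG exactly when no inducing path joins nonadjacent vertices. Two nonadjacent vertices of a MAG are separated by the set of their other ancestors.

**F3** (Spirtes and Richardson, 1997). Two MAGs are equivalent exactly when they have the same adjacencies, the same unshielded colliders, and the same collider status of $b$ on every path that is discriminating for $b$ in both.

**F4** (Zhang, 2008).

- (a) Zhang's orientation rules compute the PAG of a MAG from its adjacencies and one separating set for each nonadjacent pair.
- (b) If a PAG contains $a$ ∗→ $b$ ∘–∗ $c$, then it contains $a$ ∗→ $c$ (Lemma A.1).
- (c) Turn each ∘→ of a PAG into →, and orient the subgraph of ∘–∘ edges as a DAG without unshielded colliders. The result is a MAG in the equivalence class (Theorem 2).

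**F5** (Zhang and Spirtes, 2005, Lemma 1). Replacing $b\to c$ by $b\leftrightarrow c$ in a MAG gives an equivalent MAG if the following three conditions hold.

- (t1) There is no other directed path from $b$ to $c$.
- (t2) If $d\to b$, then $d\to c$. If $d\leftrightarrow b$, then $d\to c$ or $d\leftrightarrow c$.
- (t3) No discriminating path for $b$ ends in $b,c$.

## S2 Districts and sABSs

In this section $\mathcal K$ is a compatible graph and $\mathcal D$ is a diagram over it.

**Lemma 1.** *Let $\mathbf A\ni Y$ be ancestral in $\mathcal K$. If $B_{\mathcal K}(\mathbf A)\subseteq\mathbf Z\subseteq\mathbf A\cap\mathbf O$, then $\mathrm{mb}(\mathbf Z)=B_{\mathcal K}(\mathbf A)$. In particular, $B_{\mathcal K}(\mathbf A)$ is the same for all compatible graphs in which $\mathbf A$ is ancestral.*

*Proof.* Each $W\in B_{\mathcal K}(\mathbf A)$ has a collider path to $Y$ with interior in $T_{\mathcal K}(\mathbf A)$. This path is open given $\{X\}\cup\mathbf Z\setminus\{W\}$. The other members of $\mathbf Z$ are outside $\mathrm{mb}(\mathbf Z)$ by F1 and weak union. For the last statement, take $\mathbf Z=\mathbf A\cap\mathbf O$. ∎

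Call an ancestral set $\mathbf A\ni Y$ *clean* if $T_{\mathcal K}(\mathbf A)$ contains neither $X$ nor a shifted vertex. Every ancestral subset of a clean set that contains $Y$ is clean.

**Lemma 2.**

- *(a) If $\mathbf Z$ is an sABS, then $\mathrm{An}_{\mathcal K}(\mathbf Z\cup\{Y\})$ is clean.*
- *(b) If $\mathbf A$ is clean, then $\mathbf B=B_{\mathcal K}(\mathbf A)$ is an sABS, and $\mathbf B\cup\{X\}$ separates $Y$ from the other covariates of $\mathbf A$ in $\mathcal K_{\overline X}$.*

*Proof.* (a) Adding $S_X\to X$ affects neither condition of Definition 1, so we may assume that $X$ is shifted.

We first show that $\mathbf Z\cup\{X\}$ separates $Y$ from $\mathbf S$ in $\mathcal D$. Otherwise, take an open walk from $\mathbf S$ to $Y$. If it avoids $X$, it is open given $\mathbf Z$ in $\mathcal D_{\overline X}$. If it visits $X$, its last visit is as a collider, and the remainder is a walk from $X$ to $Y$ that is open given $\mathbf Z$ in $\mathcal D_{\underline X}$. Both cases contradict Definition 1.

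Now suppose that the district contains a shifted vertex $u$. There is then a collider path $S_u\to u\leftrightarrow\dots\leftrightarrow Y$ whose colliders are ancestors of $\mathbf Z\cup\{Y\}$. Follow it from $S_u$. At each collider that is an ancestor of $\mathbf Z\cup\{X\}$, insert a detour down a shortest directed path to that set and back. If we meet a collider that is not such an ancestor, it has a directed path to $Y$ avoiding $\mathbf Z\cup\{X\}$, and we finish along that path. The resulting walk is open given $\mathbf Z\cup\{X\}$, a contradiction.

(b) The set $\mathbf A\cup\mathbf S$ is ancestral in both $\mathcal D_{\underline X}$ and $\mathcal D_{\overline X}$. In both, the district of $Y$ within it is $T_{\mathcal K}(\mathbf A)$, which has no parent in $\mathbf S$.

In $\mathcal D_{\underline X}$, the vertex $X$ is neither in this district nor a parent of it. By F1, $\mathbf B$ separates $Y$ from $X$.

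In $\mathcal D_{\overline X}$, F1 shows that $\mathbf B\cup\{X\}$ separates $Y$ from $\mathbf S$ and from the other covariates of $\mathbf A$. The only edge at $X$ in this graph is $X\to Y$, so $X$ can also be dropped from the separating set. ∎

## S3 Proof of Theorem 2

Removability makes sense for the PAG of any MAG. Two properties follow directly from Definition 3.

- **(M)** A vertex that is removable from $\mathbf A$ is removable from every subset of $\mathbf A$ containing it.
- **(C)** If $b\in\mathbf A$ has no children in $\mathbf A$ in some MAG of the class, then $b$ is removable from $\mathbf A$.

Call a linear order *feasible* if every vertex $b$ is removable from $\{u:u\le b\}$. The next lemma is the main step.

**Lemma 3.** *Let $<$ be a feasible order for the PAG of a MAG $\mathcal K$. Define two graphs from the PAG.*

- *In $\mathcal K^0_<$, each ∘→ becomes →, and each ∘–∘ is directed towards its later endpoint.*
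- *In $\mathcal K_<$, a circle becomes an arrowhead if it is at the later endpoint of its edge, and a tail otherwise.*

*Both graphs are MAGs equivalent to $\mathcal K$, and $<$ is a topological order of $\mathcal K_<$.*

*Proof.* Suppose that $a$ ∘–∘ $b$ ∘–∘ $c$ with $a,c<b$. Unshielded colliders have invariant arrowheads, and feasibility excludes an unshielded noncollider. Hence $a$ and $c$ are adjacent. By F4(b), an invariant arrowhead on their edge would force one at $b$. Their edge is therefore ∘–∘. By F4(c), $\mathcal K^0_<$ is a MAG equivalent to $\mathcal K$. Its construction gives the following property.

> (†) A non-invariant arrowhead of $\mathcal K^0_<$ lies at the later endpoint of a directed edge that is ∘–∘ in the PAG.

Call an edge $b\to c$ *downward* if $c<b$. By Definition 3(a), the downward edges of $\mathcal K^0_<$ are exactly the edges $b$ ∘→ $c$ of the PAG with $c<b$. Making all of them bidirected produces $\mathcal K_<$. We do this one edge at a time, preserving equivalence.

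Let $\mathcal K'$ be the current MAG, and let $b$ be the latest vertex with a downward edge out of it. Among the children of $b$ that precede $b$ under $<$, choose the vertex $c$ that comes first in a topological order of $\mathcal K'$. All arrowheads added so far are at later endpoints of edges, and at vertices no earlier than $b$. We also have the following.

> (‡) If $a\ne c$ is adjacent to $b$ but not to $c$, then $a>b$.

Indeed, $(a,b,c)$ is then an unshielded noncollider and $c<b$, so Definition 3(b) applies. We now check the conditions of F5.

**Condition (t1).** Suppose that another directed path from $b$ to $c$ starts with $b\to c'$. If $c'>b$, the path only moves upward and cannot reach $c$. If $c'<b$, the path contradicts the choice of $c$.

**Condition (t2).** Let $d$ ∗→ $b$ in $\mathcal K'$, and suppose that $d$ is not adjacent to $c$. By (‡), $d>b$. The arrowhead at $b$ is thus present in $\mathcal K^0_<$, and it is invariant by (†). The triple $(d,b,c)$ is a noncollider in every equivalent MAG, so $b\to c$ is invariant. This contradicts the circle at $b$.

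Hence $d$ is adjacent to $c$. If $d\to b$, then $d$ is an ancestor of $c$, so $d\to c$. If $d\leftrightarrow b$, then $c\to d$ is impossible, because $b$ would be an ancestor of $d$.

**Condition (t3).** Suppose that $(x,q_1,\dots,q_p,b,c)$ is a shortest discriminating path ending in $b,c$. Each $q_i$ precedes $b$, since otherwise $q_i\to c$ would be a downward edge out of a vertex later than $b$. The marks at each $q_i$ are therefore those of $\mathcal K^0_<$.

We claim that all arrowheads at $q_1,\dots,q_p$ on this path are invariant. For the edges $q_i\leftrightarrow q_{i+1}$, this follows from (†). It also follows from (†) for the edge between $q_p$ and $b$, because $q_p<b$.

Suppose that the remaining arrowhead, at $q_1$ on the edge from $x$, is not invariant. By (†), $x\to q_1$ in $\mathcal K'$ and $x<q_1<b$. Unshielded colliders are invariant, so $x$ is adjacent to the successor of $q_1$ on the path. There are two cases.

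- If $p=1$, the successor is $b$. Then (‡) gives $x>b$, a contradiction.
- If $p>1$, then $x\to q_1\leftrightarrow q_2$ rules out $q_2\to x$. So $x$ ∗→ $q_2$, and omitting $q_1$ gives a shorter discriminating path, a contradiction.

This proves the claim.

Let $\mathcal K''$ be any equivalent MAG. It contains $q_1\to c$, because $(x,q_1,c)$ is an unshielded noncollider with an arrowhead from $x$ at $q_1$. Suppose that $q_1,\dots,q_{i-1}$ are parents of $c$ in $\mathcal K''$, where $2\le i\le p$. Then $(x,q_1,\dots,q_i,c)$ is discriminating for $q_i$ in both graphs. By F3 and the claim, $q_i\to c$ in $\mathcal K''$.

By induction, the whole path is discriminating for $b$ in $\mathcal K''$. By F3, $b$ is a noncollider on it. So either $b\to c$, or $b\to q_p\to c$, which again forces $b\to c$. Thus $b\to c$ is invariant, contradicting the circle at $b$.

All three conditions hold, so we may replace $b\to c$ by $b\leftrightarrow c$. Repeating this step removes every downward edge and ends at $\mathcal K_<$. ∎

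**Lemma 4.** *For all compatible MAGs $\mathcal M$, the graphs $\mathcal M^+$ are equivalent MAGs. In their PAG $\mathcal P$, every edge joining a covariate to $X$ or $Y$ has an arrowhead at $X$ or $Y$, respectively. Conversely, if a MAG in this class contains $R\to X\to Y$ and $R\to Y$, then deleting $R$ leaves a compatible MAG.*

*Proof.* The vertex $R$ is never a collider. An inducing path from $R$ to a covariate would have $X$ or $Y$ as its first interior vertex, and neither is an ancestor of an endpoint. So $\mathcal M^+$ is a MAG by F2.

The unshielded triples containing $R$ are $(R,X,W)$ and $(R,Y,W)$ with $W\in\mathbf O$. They are colliders by Assumption 1, which gives the stated arrowheads.

Since $R$ has no arrowheads, it can occur on a discriminating path only as $b$ or as $x$. As $b$, it is always a noncollider. As $x$, it would have $q_1\in\{X,Y\}$ with $q_1\to c$. This forces $c=Y$, which is adjacent to $R$, so the case cannot occur. Equivalence now follows from F3.

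For the converse, the graph left after deleting $R$ satisfies Assumption 1, by the invariant arrowheads. Conditioning on a vertex that has only outgoing directed edges has the same effect on separations as deleting it. The remaining graph therefore has the separations and adjacencies of $\mathcal M$, and it is a compatible MAG. ∎

The last argument and F4(a) justify the computation of $\mathcal P$ in Section 4.1. By F2, the search for separating sets need never condition on $Y$, and it may always condition on $X$ when separating a covariate from $Y$. The edge $X\to Y$ affects none of these separations.

**Proof of Theorem 2.** Suppose that $\mathbf A$ is ancestral in a compatible graph. By F2, it is ancestral in the MAG of that graph, which is also compatible. Delete $\mathbf V\setminus\mathbf A$ in reverse topological order. Property (C) permits each deletion, so $\mathbf A$ is reachable.

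Next consider the order used to define $\mathcal H$. By (C), a removable covariate is available at each stage after $Y$ and $X$ are deleted, and the resulting order is feasible. Let $\mathcal H^+$ be the graph before $R$ is dropped. Lemma 3 shows that it is a MAG equivalent to $\mathcal M^+$. It contains $R\to X\to Y$ and $R\to Y$, since these edges follow the order and their tails occur in $\mathcal M^+$. By Lemma 4, $\mathcal H$ is a compatible MAG. By construction, all its bidirected edges are invariant.

Now let $\mathbf A$ be reachable. Order $\mathbf A\cup\{R\}$ topologically according to $\mathcal H^+$, and then append $\mathbf V\setminus\mathbf A$ in reverse order of deletion. This order is feasible, by (C) on the first part and by reachability on the second. Let $\mathcal K_<$ be the equivalent MAG given by Lemma 3. The initial segment $\mathbf A\cup\{R\}$ is ancestral in it.

Within this segment, every edge with a circle in $\mathcal P$ is directed in $\mathcal H^+$ and points to its later endpoint. Hence $\mathcal K_<$ and $\mathcal H^+$ agree on the segment. By Lemma 4, deleting $R$ from $\mathcal K_<$ gives the required $\mathcal M_{\mathbf A}$.

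Finally, suppose that greedy deletion outside $\mathbf J$ stops at $\mathbf A$, and let $\mathbf A'\supseteq\mathbf J$ be reachable. If $\mathbf A\not\subseteq\mathbf A'$, consider the first vertex of $\mathbf A$ deleted on the way to $\mathbf A'$. It lies outside $\mathbf J$, and by (M) it is removable from $\mathbf A$. This contradicts stopping at $\mathbf A$. ∎

## S4 Proofs of Theorems 3 and 4

By Lemma 4 and the construction of $\mathcal H$, we have $\mathbf U=\mathrm{Pa}_{\mathcal H}(Y)\setminus\{X\}$. The map $B_{\mathcal H}$ is monotone, and $B_{\mathcal H}(\mathbf V)=\mathrm{mb}(\mathbf O)$ by Lemma 1. All members of both lists are therefore subsets of $\mathrm{mb}(\mathbf O)$.

**Proof of Theorem 3.**

*Part 1.* Let the diagram be over $\mathcal K$, with MAG $\mathcal M'$, and put $\mathbf A=\mathrm{An}_{\mathcal K}(Y)$. This set is reachable by Theorem 2. If an sABS exists, Lemma 2(a) shows that $\mathbf A$ is contained in a clean set, so it is clean. By Lemma 2(b), $B_{\mathcal K}(\mathbf A)$ is an sABS.

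In $\mathcal M'$, every neighbour of $Y$ in $\mathbf A$ is a parent of $Y$. The members of $\mathbf U$ are neighbours of $Y$, and they include every covariate that is a parent of $Y$ in $\mathcal M'$. With Lemma 1, this gives
$$B_{\mathcal K}(\mathbf A)=B_{\mathcal M'}(\mathbf A)=\mathrm{Pa}_{\mathcal M'}(Y)\setminus\{X\}=\mathbf A\cap\mathbf U\in\mathcal L_1 .$$
This set depends only on $\mathcal K$.

*Part 2.* Let $\mathbf Z=\mathbf A\cap\mathbf U$ with $\mathbf A$ reachable. By Theorem 2, the parents of $Y$ in $\mathcal M_{\mathbf A}$ are $\mathbf Z\cup\{X\}$. Let $\mathcal D_{\mathbf Z}$ be the diagram over $\mathcal M_{\mathbf A}$ in which exactly the covariates are shifted. The district of $Y$ among its ancestors is $\{Y\}$, so $\mathbf Z$ is an sABS by Lemma 2(b).

For $W\in\mathbf Z$, the path $S_W\to W\to Y$ forces every sABS to contain $W$. For $W\in\mathbf U\setminus\mathbf Z$, the edge between $W$ and $Y$ is bidirected. The path $S_W\to W\leftrightarrow Y$ then forces every sABS to omit $W$.

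*Part 3.* By part 2, the image of such a family under $\mathbf Z'\mapsto\mathbf Z'\cap\mathbf U$ contains $\mathcal L_1$. This proves the bound on its size.

By part 1, any superset of $\mathbf U$ can replace $\mathrm{mb}(\mathbf O)$. Conversely, $\mathbf U\in\mathcal L_1$ because $\mathbf V$ is reachable, and every sABS of $\mathcal D_{\mathbf U}$ contains $\mathbf U$.

*Part 4.* Run the procedure on a compatible diagram with no sABS, for example one in which $Y$ is shifted. Every answer is negative. For $\mathbf Z\in\mathcal L_1$, let $E_{\mathbf Z}$ be the event that the procedure asks about some $\mathbf Z'$ with $\mathbf Z'\cap\mathbf U=\mathbf Z$.

Outside $E_{\mathbf Z}$, part 2 shows that the run on $\mathcal D_{\mathbf Z}$ with the same random choices is identical. The error probability on $\mathcal D_{\mathbf Z}$ is thus at least $1-\alpha-P(E_{\mathbf Z})$, so $P(E_{\mathbf Z})\ge1-2\alpha$. Each question accounts for at most one of these events. Summing over $\mathcal L_1$ gives the bound. ∎

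**Proof of Theorem 4.**

*Part 1.* Put $\mathbf A=\mathrm{An}_{\mathcal K}(\mathbf Z\cup\{Y\})$ and $\mathbf Z^*=B_{\mathcal K}(\mathbf A)$. By Lemma 2, $\mathbf Z^*$ is an sABS with the stated separation. Consequently
$$H_Q(Y\mid X,\mathbf Z^*)=H_Q(Y\mid X,\mathbf Z^*\cup\mathbf Z)\le H_Q(Y\mid X,\mathbf Z).$$
By Theorem 2, $\mathbf A$ is reachable. By Lemma 1, $\mathbf Z^*=B_{\mathcal M_{\mathbf A}}(\mathbf A)=B_{\mathcal H}(\mathbf A)$. It remains to show that $X\notin T_{\mathcal H}(\mathbf A)$.

An edge $u\leftrightarrow v$ of $\mathcal H[\mathbf A]$ is invariant, so it belongs to the MAG of $\mathcal K$. By F2, $\mathcal K$ has an inducing path from $u$ to $v$. This path lies in $\mathbf A$, because $\mathbf A$ is ancestral. If it began with $u\to q$, acyclicity would force $q$ to be an ancestor of $v$. Then $u$ would be an ancestor of $v$, contrary to $u\leftrightarrow v$. The same argument applies at $v$, so every edge of the path is bidirected.

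Hence $T_{\mathcal H}(\mathbf A)\subseteq T_{\mathcal K}(\mathbf A)$. The latter set omits $X$ by Lemma 2(a), so $\mathbf Z^*\in\mathcal L_2$.

*Part 2.* Let $\mathbf Z=B_{\mathcal H}(\mathbf A)$, with $\mathbf A$ reachable and $X\notin T:=T_{\mathcal H}(\mathbf A)$. Take $\mathcal K=\mathcal M_{\mathbf A}$, and shift exactly the covariates outside $T$. Then $\mathbf A$ is clean, and $\mathbf Z$ is an sABS by Lemma 2(b).

Let $\mathbf Z'$ be any sABS. Put $\mathbf A'=\mathrm{An}_{\mathcal K}(\mathbf Z'\cup\{Y\})$ and $\mathbf C=B_{\mathcal K}(\mathbf A')$. Lemma 2(a) gives $T_{\mathcal K}(\mathbf A')\subseteq T$. All parents of $T$ lie in $\mathbf A$, so $\mathbf C\subseteq\mathbf Z$. By Lemma 2(b),
$$H_Q(Y\mid X,\mathbf Z')\ge H_Q(Y\mid X,\mathbf Z'\cup\mathbf C)=H_Q(Y\mid X,\mathbf C)\ge H_Q(Y\mid X,\mathbf Z).\tag{S1}$$
Thus $\mathbf Z$ is optimal.

Suppose that $\mathbf J\subseteq\mathbf O$ does not contain $\mathbf Z$. Take a shortest collider path from $\mathbf Z\setminus\mathbf J$ to $Y$ with interior in $T$. By minimality its interior lies in $\mathbf J$, and it avoids $X$. It is therefore open given $\mathbf J\cup\{X\}$ in $\mathcal K_{\overline X}$. Faithfulness gives
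$$H_Q(Y\mid X,\mathbf J)>H_Q(Y\mid X,\mathbf J\cup\mathbf Z).\tag{S2}$$

If $\mathbf Z'$ is optimal, both inequalities in (S1) are equalities. Applying (S2) with $\mathbf J=\mathbf C$ shows that $\mathbf C=\mathbf Z$. Applying it with $\mathbf J=\mathbf Z'$ then shows that $\mathbf Z\subseteq\mathbf Z'$. Lemma 1, applied to $\mathbf A'$, gives $\mathrm{mb}(\mathbf Z')=\mathbf Z$.

*Part 3.* Almost every discrete parametrization of a DAG is faithful (Meek, 1995). Replacing each bidirected edge by a hidden common parent shows that the distributions $Q$ in part 2 exist. The map $\mathrm{mb}$ is the same for all compatible graphs. By part 2, the image of the family under this map contains $\mathcal L_2$. ∎

## S5 Proofs of Proposition 1 and Theorem 5

**Proof of Proposition 1.** For either list and reachable sets $\mathbf A\subseteq\mathbf A''$, the definitions give three facts.

1. If $\mathbf A''$ is allowed, then so is $\mathbf A$.
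2. A vertex of $\mathrm{Next}(\mathbf A)$ belongs to $\mathrm{Out}(\mathbf A'')$ exactly when it belongs to $\mathbf A''$.
3. If $\mathbf A''$ avoids $\mathrm{Next}(\mathbf A)$, then $\mathrm{Out}(\mathbf A'')=\mathrm{Out}(\mathbf A)$.

The initial set $\mathrm{hull}(\emptyset)$ is allowed, since it is contained in $\mathrm{An}_{\mathcal H}(Y)$, where the district of $Y$ is $\{Y\}$. In every call, $\mathbf A$ is therefore reachable, allowed and disjoint from $\mathbf N$.

We claim that a call outputs, once each, the values $\mathrm{Out}(\mathbf A'')$ over allowed reachable sets $\mathbf A''\supseteq\mathbf A$ that avoid $\mathbf N$. We use induction on the number of covariates outside $\mathbf A\cup\mathbf N$. Fact 3 handles step 1. Otherwise, step 2 covers the sets $\mathbf A''$ that omit $W$. The sets containing $W$ contain $\mathbf A'$. By fact 1, such sets exist exactly when the test in step 4 succeeds, and that call covers them. By fact 2, the two branches have different outputs. This proves the claim.

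Every call produces an output, and the recursion has depth at most $n$. So $O(n)$ calls are entered or left between consecutive outputs.

The cost of a call is dominated by computing a hull. There are $O(n^3)$ edges and triples that can obstruct a deletion in Definition 3. Keep a count of the remaining obstructions at each vertex, and update it when an endpoint of an obstruction is deleted. Each obstruction is handled a bounded number of times. A hull therefore costs $O(n^3)$, and the delay is $O(n^4)$. ∎

**Proof of Theorem 5.** Fix $\mathbf Z$. Let $j$ range over the $q$ values of $(X,\mathbf Z)$, and let $Y$ have $r$ values. Put $d=q(r-1)$ and $N=\min(N_o,N_e)$.

For a dataset $D$, let $\ell_D(\theta)$ be the log-likelihood of $Y$ given $(X,\mathbf Z)$, with maximum $\hat\ell_D$. When all cell frequencies are bounded away from zero, Stirling's formula gives
$$\log m_{\mathbf Z}(D)=\hat\ell_D-\tfrac d2\log|D|+O(1).$$
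By positivity, this applies to $D_o^*$, $D_e$ and their union with probability tending to one. Since $N/2\le N_oN_e/(N_o+N_e)\le N$,
$$\log\frac{P(D_e\mid D_o^*,h_{\mathbf Z})}{P(D_e\mid D_o^*,\neg h_{\mathbf Z})}=-\Lambda+\tfrac d2\log N+O_P(1),\tag{S3}$$
where
$$\Lambda=\hat\ell_{D_o^*}+\hat\ell_{D_e}-\hat\ell_{D_o^*\cup D_e}=\sum_j\Big[N^o_j\,\mathrm{KL}(\hat\theta^o_j\,\|\,\hat\theta_j)+N^e_j\,\mathrm{KL}(\hat\theta^e_j\,\|\,\hat\theta_j)\Big].$$
Here $N^o_j$ and $N^e_j$ are the counts in stratum $j$. The vectors $\hat\theta^o_j$, $\hat\theta^e_j$ and $\hat\theta_j$ are the outcome frequencies in that stratum in the target, trial and pooled samples.

Suppose that $\mathbf Z$ is an sABS. The samples then share a conditional distribution $\theta$, and Wilks' theorem gives
$$0\le\Lambda\le\big(\hat\ell_{D_o^*}-\ell_{D_o^*}(\theta)\big)+\big(\hat\ell_{D_e}-\ell_{D_e}(\theta)\big)=O_P(1).$$
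So (S3) tends to $+\infty$ in probability.

Suppose that $\mathbf Z$ is not an sABS. By Assumption 2, the limits of $\hat\theta^o_j$ and $\hat\theta^e_j$ differ for some $j$. Pinsker's inequality and the triangle inequality give
$$\Lambda\ge\tfrac14\min(N^o_j,N^e_j)\,\|\hat\theta^o_j-\hat\theta^e_j\|_1^2.$$
With probability tending to one, this exceeds a fixed positive multiple of $N$. So (S3) tends to $-\infty$ in probability. This proves the first conclusion.

For an sABS, (S3) also gives $\log P(D_e\mid D_o^*,h_{\mathbf Z})=\hat\ell_{D_e}+O_P(\log N_e)$. After division by $N_e$, this converges in probability to $-H_Q(Y\mid X,\mathbf Z)$, where $Q$ is the trial distribution.

There are finitely many candidate sets. With probability tending to one, Algorithm 2 therefore generates the correct list, keeps exactly its sABSs, and selects one of least conditional entropy if any are kept. By part 1 of Theorem 4, the selected set is optimal among all sABSs, and the kept list is empty only when no sABS exists. ∎
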